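\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Zero-Sum Games with Control in the Coefficient of Fractional Brownian Motion and Backward Pathwise Isaacs Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum games driven by a fractional Brownian motion with $H>1/2$ and its underlying Brownian motion. Both players act on the fractional coefficient, at discrete times and without anticipation. The data are bounded and Lipschitz, the Brownian coefficient is uncontrolled, and the drift and running cost satisfy an averaging condition, which holds for instance when they are steered by separate actions. We prove that the values attain every terminal cost, uniformly in the time partition, if and only if a Gaussian mean of the Hamiltonian vanishes. For one controller this forbids any control of the fractional coefficient. For two players it allows every odd, homogeneous, Lipschitz effective Hamiltonian. If in addition this Hamiltonian is either independent of the state or smooth away from zero momentum, the values converge at a polynomial rate. The limit is the unique solution, in a sense defined by testing with paraboloids, of a backward stochastic Isaacs equation in which the fractional noise multiplies a nonlinear function of the gradient. Symmetric games and an explicit solution illustrate the results.
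\end{abstract}

\noindent\textbf{Keywords:} zero-sum game, mixed fractional Brownian motion, backward stochastic Isaacs equation, pathwise Hamilton--Jacobi equation

\noindent\textbf{MSC Classification:} 60G22, 60H15, 49L25, 91A15, 93E20

\section{Introduction}

Fix $T>0$ and $H\in(1/2,1)$. Throughout, $B^H$ is an $m$-dimensional fractional Brownian motion, that is, a continuous centered Gaussian process whose components are independent with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$.

Optimal control of systems driven by $B^H$ has been approached in several ways. Hu and Zhou \cite{HZ} solve linear quadratic problems among Markov linear feedbacks. Han, Hu and Song \cite{HHS} prove a maximum principle, and Han and Li \cite{HL} add a Brownian term. Han, Hu and Li \cite{HHL} derive a backward Hamilton--Jacobi--Bellman equation, assuming that the value function is smooth. Dynamic programming and the maximum principle for rough stochastic equations are developed in \cite{FLZ,FHTZ}. In \cite{HHL,FLZ,FHTZ} the control does not enter the coefficient of the fractional or rough signal. When it does, the problem tends to degenerate. Diehl, Friz and Gassiat \cite{DFG} and Allan and Cohen \cite{AC} observe this for controls that know the whole signal, and \cite{AC,ICC} restore a meaningful problem by penalizing irregular controls. Games with fractional noise are studied in \cite{BP} by Wick calculus.

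We use the representation
\begin{equation}\label{kernel}
B^H_t=\int_0^tZ_H(t,s)\,dB_s,\qquad Z_H(t,s)=c_H\int_s^t\Big(\frac rs\Big)^{H-\frac12}(r-s)^{H-\frac32}dr,
\end{equation}
where $c_H>0$ and $B$ is the underlying Brownian motion. As in \cite{HL}, the pair $(B,B^H)$ is called a mixed fractional Brownian motion.

Adaptedness does not remove the degeneracy, because the increments of $B^H$ are partly predictable \cite{Rogers}. Lemma 1 of \cite{HL} points to the mechanism: the Malliavin trace of a control, which determines the mean of its pathwise integral, can be changed by perturbations that are small in $L^2$. This also affects the conclusions of that paper. For $dX=u\circ dB^H$, $X_0=1$ and the cost $\frac12\E[\int_0^Tu^2dt+X_T^2]$, the control $u=0$ satisfies the optimality condition of \cite[Theorem 4]{HL}. Yet $u=-\varepsilon B^H$ gives $X_T=1-\varepsilon(B^H_T)^2/2$ and a smaller cost for small $\varepsilon>0$. We therefore ask which problems with adapted control of the fractional coefficient have a non-degenerate dynamic programming equation, and what this equation is.

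In this paper we consider two players with opposite interests and the state equation
\begin{equation}\label{state}
dX_t=b(X_t,u_t,v_t)\,dt+\sigma(X_t)\,dB_t+\gamma(X_t,u_t,v_t)\circ dB^H_t .
\end{equation}
The game is played along a partition of the time interval, with the coefficients frozen on each step. Let $N$ be a standard normal vector in $\R^m$, and put
\begin{equation}\label{eff}
\begin{aligned}
\bar\cH(x,p)&=\E\big[\min_u\max_v\,p\cdot\gamma(x,u,v)N\big],\\
G(x,p)&=\E\big[N\min_u\max_v\,p\cdot\gamma(x,u,v)N\big].
\end{aligned}
\end{equation}
We call the game \emph{balanced} if $\bar\cH\equiv0$. We assume bounded Lipschitz data and an averaging condition that defines a Hamiltonian $F$ for the drift and the running cost. Theorem \ref{thm:bal} shows that the values have no boundary layer at time $T$ exactly when the game is balanced. Suppose that it is, and that $G$ is either independent of $x$ or smooth for $p\ne0$. Theorem \ref{thm:main} then shows that the values converge, along all partitions, to the unique solution of
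\begin{equation}\label{isaacs}
\left\{\begin{aligned}
-dV&=\Big[\tfrac12\tr(\sigma\sigma^\top D^2V)+\tr(\sigma^\top DQ)+F(x,DV)\Big]dt\\
&\qquad+G(x,DV)\circ dB^H-Q\cdot dB,\\
V_T&=g .
\end{aligned}\right.
\end{equation}
Every odd, homogeneous, Lipschitz $G$ comes from a balanced game (Theorem \ref{thm:rep}).

Equation \eqref{isaacs} is a backward, adapted counterpart of the pathwise equations of Lions and Souganidis \cite{LS,Soug}. In that theory the signal is a known path, also in the game used by Gassiat \cite{Gassiat}. Lions, Seeger and Souganidis \cite{LSS} trade the regularity of the Hamiltonian against that of the path. In Peng's stochastic Hamilton--Jacobi--Bellman equation \cite{Peng} there is no fractional term, and in \cite{HHL} it is linear in $DV$. In the backward equations with Young or rough drivers of \cite{DZ,SZZ,FSZZ} it does not involve a gradient. To our knowledge, neither the well-posedness of \eqref{isaacs} with nonlinear $G$ nor its derivation from non-anticipating play was known.

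The main difficulty is that with time step $h$ each player can move the state at speed $h^{H-1}$, so the usual estimates blow up as $h\to0$. Also, $G$ may be only Lipschitz, so the smooth test solutions of \cite{LS} need not exist. We prove instead an expansion of the value on smooth test functions, by an induction over time scales. The induction contracts because $H>1/2$, and it needs only Lipschitz data. It is modeled on Davie's argument for differential equations \cite{Davie}; see \cite{FHL} for a stochastic version. The expansion also provides the notion of solution. Uniqueness is proved by doubling variables, in the spirit of the extremal shift of Krasovskii and Subbotin \cite{KS}. When $G$ depends on $x$, we transport the penalization along characteristics as in \cite{Soug,FGLS}, but we drive them by the predicted increments of $B^H$.

Section 2 collects estimates for the prediction of $B^H$. Section 3 characterizes the balanced games and proves the comparison principle and the convergence theorem. Section 4 treats symmetric games and gives an explicit solution.

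\section{Preliminaries}

We work on the canonical space of $B$. The processes $B$ and $B^H$ generate the same filtration $(\F_t)$ \cite{Nualart}. The conditional expectation $\E_s$ is computed by freezing the path on $[0,s]$ and integrating over its continuation. Random fields are measurable and continuous in $x\in\R^d$. Inequalities hold almost surely, simultaneously for all values of $x$ and of the other parameters. Hence $\F_s$-measurable parameters can be treated as constants under $\E_s$.

We write $B_{s,t}=B_t-B_s$, and likewise for $B^H$ and $\eta$ below. We put $\langle z\rangle=|z|\wedge1$, fix $\beta\in(1/2,H)$, and denote the $\beta$-H\"older seminorm by $\|\cdot\|_\beta$. Constants $c,C>0$ never depend on the partition.

For a partition $\pi=\{t_0<\dots<t_n=T\}\subset[0,T]$, let $h_j=t_{j+1}-t_j$, $|\pi|=\max_jh_j$ and
\[
\zeta_j=\E_{t_j}B^H_{t_j,t_{j+1}} .
\]
Let $\eta$ be the piecewise linear path on $[t_0,T]$ with increments $\zeta_j$. Its restriction to $[t_0,t_{j+1}]$ is $\F_{t_j}$-measurable.

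\begin{lemma}\label{lem:pred}
Let $s\le t_j$ and $\mu_j=\E_s\zeta_j$. Given $\F_s$, the vector $\zeta_j$ has the law of $\mu_j+\varsigma_jN$, with a constant $\varsigma_j\le h_j^H$. Moreover,
\[
\|\mu_j\|_{L^2}\le Ch_j(t_{j+1}-s)^{H-1},\qquad\text{and}\quad \varsigma_j\ge c\,h_j^H\ \text{ if }t_j-s\ge h_j .
\]
Finally, $\mathbb P(\|\eta\|_\beta>R)\le Ce^{-cR^2}$ for all $R>0$.
\end{lemma}

\begin{proof}
We have $\zeta_j-\mu_j=\int_s^{t_j}[Z_H(t_{j+1},r)-Z_H(t_j,r)]dB_r$, which gives the conditional law. By \eqref{kernel}, the integrand is at least $c_Hh_j(2h_j)^{H-3/2}$ for $r\in[t_j-h_j,t_j]$. This gives the lower bound on $\varsigma_j$.

If $t_j-s<h_j$, the bound on $\mu_j$ follows from $\|\mu_j\|_{L^2}\le Ch_j^H$. Otherwise, note that the law of $\mu_j$ depends only on the law of $B^H$, and that conditioning on more information increases its norm. We condition on the past of the two-sided Brownian motion in the Mandelbrot--Van Ness representation \cite{Nualart}, and obtain
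\[
\E|\mu_j|^2\le C\int_{-\infty}^s\big[(t_{j+1}-r)^{H-\frac12}-(t_j-r)^{H-\frac12}\big]^2dr\le Ch_j^2(t_j-s)^{2H-2}.
\]

For $s<t$ in $\pi$, the difference $B^H_{s,t}-\eta_{s,t}$ is a sum of orthogonal terms. Its second moment is at most $m\sum h_j^{2H}\le m(t-s)^{2H}$. Hence $\|\eta_{s,t}\|_{L^2}\le C(t-s)^H$, and by linear interpolation this holds for all $s<t$. Since $\eta$ is Gaussian, Kolmogorov's criterion and Gaussian concentration give the last claim.
\end{proof}

We also need a standard estimate for Young flows \cite[Chapters 10 and 11]{FV}. Let $A_1,\dots,A_m$ be bounded vector fields with bounded derivatives of all orders. Let $\eta$ be any piecewise linear path on $[s,t]$ with $\|\eta\|_\beta(t-s)^\beta\le\delta\le1$. Then the flow $\Psi_r$ of $\dot y=\sum_iA_i(y)\dot\eta^i$ started at time $s$ satisfies
\begin{equation}\label{flow}
\|\Psi_r-\mathrm{id}\|_{C^3}\le C\delta,\qquad r\in[s,t].
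\end{equation}

\section{The Isaacs Equation}

The actions $u$ and $v$ range over compact metric spaces $\mathbf D_1$ and $\mathbf D_2$. The coefficients $b$, $\sigma$, $\gamma$ in \eqref{state} take values in $\R^d$, $\R^{d\times m}$, $\R^{d\times m}$. The first player minimizes, and the second maximizes,
\[
\E\Big[\int_{t_0}^Tf(X_t,u_t,v_t)\,dt+g(X_T)\Big].
\]
At each time of $\pi$ the first player chooses $u$ and then the second chooses $v$. Both know the past of the noise and of the actions. The coefficients are then frozen until the next time. So for a step $[s,t]$ of $\pi$ we set
\begin{multline*}
S_{s,t}\psi(x)=\min_u\max_v\Big\{(t-s)f(x,u,v)\\
+\E_s\psi\big(x+(t-s)b(x,u,v)+\sigma(x)B_{s,t}+\gamma(x,u,v)B^H_{s,t}\big)\Big\},
\end{multline*}
where $\psi$ is an $\F_t$-measurable field. For general $s<t$ in $\pi$, $S_{s,t}$ is the composition of these operators. The upper value of the game is $V^\pi_s=S_{s,T}g$. If $\xi$ is an integrable random variable that does not depend on $x$, then
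\begin{equation}\label{mono}
\psi\le\psi'+\xi\quad\Longrightarrow\quad S_{s,t}\psi\le S_{s,t}\psi'+\E_s\xi .
\end{equation}

Denote
\begin{align*}
\cH(x,p,\zeta,h)&=\min_u\max_v\big\{p\cdot\gamma(x,u,v)\zeta+h\,[p\cdot b(x,u,v)+f(x,u,v)]\big\},\\
\Delta&=\Delta(x,p;x',p')=|p-p'|+(1+|p|)\langle x-x'\rangle .
\end{align*}
We use the following assumptions, with $\bar\cH$ and $G$ as in \eqref{eff}.

\begin{enumerate}
\item[(H1)] The functions $b,\sigma,\gamma,f,g$ are bounded, continuous, and Lipschitz in $x$ uniformly in the actions.
\item[(H2)] There are $a\in(0,1]$ and a function $F$ with $|F(x,p)-F(x',p')|\le C\Delta$ such that
\[
\big|\E\cH(x,p,N,\varepsilon)-\bar\cH(x,p)-\varepsilon F(x,p)\big|\le C(1+|p|)\varepsilon^{1+a},\qquad\varepsilon>0 .
\]
\item[(H3)] Either $G$ does not depend on $x$, or $G$ has bounded derivatives of all orders on $\R^d\times\{1/2\le|p|\le2\}$.
\end{enumerate}

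Under (H1), $\cH$ is positively homogeneous of degree one in $(\zeta,h)$, and
\begin{align}
|\cH(x,p,\zeta,h)-\cH(x',p',\zeta,h)|&\le C(|\zeta|+h)\Delta,\label{lip1}\\
|\cH(x,p,\zeta,h)-\cH(x,p,\zeta',h')|&\le C(1+|p|)(|\zeta-\zeta'|+|h-h'|).\label{lip2}
\end{align}
The function $G$ is odd and positively homogeneous of degree one in $p$, and $|G(x,p)-G(x',p')|\le C\Delta$. Under (H2), also $|F(x,p)|\le C(1+|p|)$. We put
\[
\nu=\min\{H+\tfrac12,\ 1+a(1-H)\}>1 .
\]

\begin{remark}\label{rem:H2}
Suppose that each player has two separate actions, one entering $\gamma$ and the other entering $(b,f)$. Then $\cH(x,p,\zeta,h)=\cH(x,p,\zeta,0)+hF(x,p)$ with $F=\min\max(p\cdot b+f)$, so (H2) holds. In particular it holds when $b$ and $f$ are uncontrolled.
\end{remark}

We now define solutions of \eqref{isaacs}. The field $Q$ and the second order terms are accounted for by the conditional expectation and by the shift $\sigma(x)B_{s,t}$.

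\begin{definition}\label{def}
Let $(V_t)_{t\le T}$ be a uniformly bounded family of $\F_t$-measurable fields. It is a \emph{subsolution} of \eqref{isaacs} if, for all $s<t$, all $x,p$ and all $\lambda\ge1\vee|p|$,
\begin{multline}\label{sub}
V_s(x)\le\E_s\sup_{\theta\in\R^d}\big[V_t(x+\sigma(x)B_{s,t}+\theta)-p\cdot\theta-\lambda|\theta|^2\big]\\
+(t-s)F(x,p)+G(x,p)\cdot\E_sB^H_{s,t}+\lambda\rho_{s,t}.
\end{multline}
Here $\rho_{s,t}\ge0$ is $\F_s$-measurable, does not depend on $(x,p,\lambda)$, and satisfies $\E\rho_{s,t}\le C(t-s)^{1+\varepsilon}$ for some $C,\varepsilon>0$. It is a \emph{supersolution} if, in the same sense,
\begin{multline}\label{super}
V_s(x)\ge\E_s\inf_{\theta\in\R^d}\big[V_t(x+\sigma(x)B_{s,t}+\theta)-p\cdot\theta+\lambda|\theta|^2\big]\\
+(t-s)F(x,p)+G(x,p)\cdot\E_sB^H_{s,t}-\lambda\rho_{s,t}.
\end{multline}
It is a \emph{solution} if it is both and $V_T=g$.
\end{definition}

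\begin{remark}
Regular classical solutions are solutions in this sense. Put $\tau=t-s$, and write $O(\tau^k)$ for a field whose supremum over $x$ is of order $\tau^k$ in every $L^q$, $q<\infty$. Let $(V,Q)$ satisfy \eqref{isaacs} for each $x$, with a Young integral against $B^H$. Assume that $V$ is bounded and that $Q$, $DQ$ and $D^jV$, $j\le3$, are $O(1)$. Assume also that, for some $\varepsilon\in(0,H-\frac12]$, the time increments of $D^2V$ and $DQ$ are $O(\tau^\varepsilon)$ and $DV_t-DV_s-DQ_sB_{s,t}=O(\tau^{1/2+\varepsilon})$.

Let $\zeta=\E_sB^H_{s,t}$, and let $\theta$ be $\F_s$-measurable with $|\theta|\le C(\tau+|\zeta|)$. Taylor's formula and the Young--Lo\`eve estimate give
\[
\E_sV_t(x+\sigma(x) B_{s,t}+\theta)=V_s+DV_s\cdot\theta-\tau F(x,DV_s)-G(x,DV_s)\cdot\zeta+O(\tau^{1+\varepsilon}).
\]
Take $\theta=\pm C(\tau+|\zeta|)(DV_s-p)/|DV_s-p|$ with $C$ large, and $\theta=0$ if $DV_s=p$. Since $F$ and $G$ are Lipschitz in $p$, this gives \eqref{sub} and \eqref{super}.
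\end{remark}

We first add up the Hamiltonians of consecutive steps. For $s<t$ in $\pi$, let
\[
\cH_{s,t}(x,p)=\sum_{s\le t_j<t}\E_s\cH(x,p,\zeta_j,h_j).
\]
Then $\cH_{s,t}=\cH_{s,r}+\E_s\cH_{r,t}$ for $r\in\pi\cap(s,t)$.

\begin{lemma}\label{lem:avg}
Assume (H1) and (H2), and let the game be balanced. For $s<t$ in $\pi$ and $\tau=t-s$, there are $\F_s$-measurable variables $\ell_{s,t}\ge\tau$ and $e_{s,t}\ge0$ such that
\begin{align}
|\cH_{s,t}(x,p)-\cH_{s,t}(x',p')|&\le\ell_{s,t}\Delta+C(1+|p|+|p'|)\tau^\nu,\label{avg1}\\
|\cH_{s,t}(x,p)-\tau F(x,p)-G(x,p)\cdot\E_sB^H_{s,t}|&\le(1+|p|)e_{s,t},\label{avg2}
\end{align}
with $\|\ell_{s,t}\|_{L^2}\le C\tau^H$ and $\E e_{s,t}\le C(\tau^\nu+|\pi|^{1-H}\tau^{2H-1})$.
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lem:pred}, so that $\sum_j\mu_j=\E_sB^H_{s,t}$. Put $\alpha_j=h_j(t_{j+1}-s)^{H-1}$. Then $h_j+\|\mu_j\|_{L^2}\le C\alpha_j$, and comparison with integrals gives
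\begin{equation}\label{sums}
\sum_j\alpha_j\le C\tau^H,\qquad\sum_j\alpha_j^2h_j^{-H}\le C|\pi|^{1-H}\tau^{2H-1}.
\end{equation}

Suppose that $t_j-s<h_j$. By \eqref{lip1} and \eqref{lip2}, the $j$-th term contributes at most $C(\E_s|\zeta_j|+h_j)$ to $\ell_{s,t}$ and to $e_{s,t}$. This has $L^2$ norm at most $Ch_j^H$. For such $j$, $h_j^H$ is bounded by a multiple of $\alpha_j$ and by a multiple of $\alpha_j^2h_j^{-H}$.

Suppose that $t_j-s\ge h_j$, so that $\varsigma:=\varsigma_j\ge ch_j^H$. The $j$-th term is $\phi(\mu_j)$, where $\phi(\mu)=\E\cH(x,p,\mu+\varsigma N,h_j)$. Homogeneity, balance and (H2) give
\begin{equation}\label{phi0}
|\phi(0)-h_jF(x,p)|\le C(1+|p|)h_j(h_j/\varsigma)^a\le C(1+|p|)h_j^\nu .
\end{equation}
Differentiating the Gaussian density, we get
\[
D\phi(\mu)=\varsigma^{-1}\E\big[N\,\cH(x,p,\mu+\varsigma N,h_j)\big].
\]
By \eqref{lip2}, $|D\phi(\mu)-G(x,p)|\le C(1+|p|)(|\mu|+h_j)/\varsigma$. Therefore
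\[
|\phi(\mu_j)-\phi(0)-G(x,p)\cdot\mu_j|\le C(1+|p|)(|\mu_j|^2+h_j^2)h_j^{-H}.
\]
With \eqref{sums}, \eqref{phi0} and $\sum h_j^\nu\le\tau^\nu$, this proves \eqref{avg2}.

Let $\tilde\phi$ be defined as $\phi$, with $(x',p')$ in place of $(x,p)$. By \eqref{lip1}, $|D(\phi-\tilde\phi)(\mu)|\le C\Delta$ for $|\mu|\le\varsigma$. For $|\mu|>\varsigma$, \eqref{lip1} gives directly $|(\phi-\tilde\phi)(\mu)|\le C|\mu|\Delta$. In both cases, by \eqref{phi0},
\[
|(\phi-\tilde\phi)(\mu_j)|\le C(|\mu_j|+h_j)\Delta+C(1+|p|+|p'|)h_j^\nu .
\]
Summing over $j$ proves \eqref{avg1}.
\end{proof}

The next lemma is the key estimate. A \emph{test function} is a bounded $\varphi\in C^1(\R^d)$ with
\[
\|\varphi\|:=1+\sup|D\varphi|+\operatorname{Lip}(D\varphi)<\infty .
\]

\begin{lemma}\label{lem:exp}
Assume (H1). For $s<t$ in $\pi$ and $\tau=t-s$, there is an $\F_s$-measurable $R_{s,t}\ge0$ such that, for all $x$ and all test functions $\varphi$,
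\begin{equation}\label{exp}
\Big|S_{s,t}\big[\varphi(\cdot-x-\sigma(x)B_{s,t})\big](x)-\varphi(0)-\cH_{s,t}(x,D\varphi(0))\Big|\le\|\varphi\|R_{s,t},
\end{equation}
and $\E R_{s,t}\le C\omega(\tau)$, in each of the following cases.
\begin{enumerate}
\item[(i)] The game is balanced, (H2) holds, and $\omega(\tau)=\tau^\nu$.
\item[(ii)] All steps of $\pi$ have length $h$, and $\omega(\tau)=\tau^2h^{2H-2}+\tau^{3/2}h^{H-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii), \eqref{lip1} gives \eqref{avg1} without its last term, with $\ell_{s,t}=C\sum_j(\E_s|\zeta_j|+h)$. Then $\|\ell_{s,t}\|_{L^2}\le C\tau h^{H-1}$. In that case the terms $\tau^\nu$ below are to be omitted.

For a single step, Taylor's formula gives \eqref{exp} with $R_{s,t}=C(\tau^2+\E_s|B^H_{s,t}|^2)$. In both cases $\E R_{s,t}\le C_0\omega(\tau)$.

Now suppose that \eqref{exp} holds on $[s,r]$ and on $[r,t]$. Let $\varpi(\theta)=c|\theta|^2/(1+|\theta|^2)$, with $c$ such that $\sup|D\varpi|+\operatorname{Lip}(D\varpi)=1$. For $\varepsilon\in(0,1)$,
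\begin{equation}\label{young}
\langle\theta\rangle k\le\varepsilon\varpi(\theta)+C_\varepsilon k^2,\qquad k\ge0 .
\end{equation}
Fix $x$ and $\varphi$. Put $\Lambda=\|\varphi\|$, $p=D\varphi(0)$ and $\psi=\varphi(\cdot-x-\sigma(x)B_{s,t})$. For a position $y$ at time $r$, let
\[
w=y-x-\sigma(x)B_{s,r},\qquad\xi=(\sigma(y)-\sigma(x))B_{r,t}.
\]
By Taylor's formula and \eqref{young}, for all $\theta$,
\begin{align*}
\psi(y+\sigma(y)B_{r,t}+\theta)&=\varphi(w+\theta+\xi)\\
&\le\varphi(w+\theta)+D\varphi(w)\cdot\xi+\Lambda\big(2\langle\theta\rangle|\xi|+|\xi|^2\big)\\
&\le\big[\varphi(w+\theta)+\varepsilon\Lambda\varpi(\theta)\big]+D\varphi(w)\cdot\xi+C_\varepsilon\Lambda|\xi|^2 .
\end{align*}
The bracket is an $\F_r$-measurable test function of $\theta$. Its norm is at most $(1+\varepsilon)\Lambda$, and its gradient at $0$ is $D\varphi(w)$. The other terms do not depend on $\theta$. Also $\E_r\xi=0$ and $\E_r|\xi|^2\le C\ell_{r,t}\langle y-x\rangle$. So \eqref{mono} and \eqref{exp} on $[r,t]$ give
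\[
S_{r,t}\psi(y)\le\varphi(w)+\cH_{r,t}(y,D\varphi(w))+(1+\varepsilon)\Lambda R_{r,t}+C_\varepsilon\Lambda\ell_{r,t}\langle y-x\rangle .
\]
We have $\langle y-x\rangle\le\langle w\rangle+C|B_{s,r}|$ and $|D\varphi(w)-p|\le2\Lambda\langle w\rangle$. By \eqref{avg1} and \eqref{young},
\begin{multline*}
S_{r,t}\psi(y)\le\big[\varphi(w)+\varepsilon\Lambda\varpi(w)\big]+\cH_{r,t}(x,p)\\
+(1+\varepsilon)\Lambda R_{r,t}+C_\varepsilon\Lambda\big(\ell_{r,t}^2+\ell_{r,t}|B_{s,r}|+\tau^\nu\big).
\end{multline*}
Only the bracket depends on $y$, and it has the form required in \eqref{exp} on $[s,r]$. We apply $S_{s,r}$, and use \eqref{mono} and $\cH_{s,t}=\cH_{s,r}+\E_s\cH_{r,t}$. This yields the upper bound in \eqref{exp} on $[s,t]$ with
\begin{equation}\label{rec}
R_{s,t}=(1+\varepsilon)\big(R_{s,r}+\E_sR_{r,t}\big)+C_\varepsilon\E_s\big[\ell_{r,t}^2+\ell_{r,t}|B_{s,r}|+\tau^\nu\big].
\end{equation}
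The lower bound follows in the same way, with the signs of all error terms reversed. In both cases, the last term of \eqref{rec} has mean at most $C_\varepsilon\omega(\tau)$.

The function $\omega$ is increasing, and $2\omega(\tau/2)\le\vartheta\omega(\tau)$ with $\vartheta=2^{1-\nu}$ in case (i) and $\vartheta=2^{-1/2}$ in case (ii). Fix $\varepsilon$ with $(1+\varepsilon)^2\vartheta<1$. We prove $\E R_{s,t}\le K\omega(\tau)$ by induction on the number of steps. Split $[s,t]$ into a step containing its midpoint and two remaining intervals, possibly empty, of length at most $\tau/2$. At most two applications of \eqref{rec} give
\[
\E R_{s,t}\le\big[(1+\varepsilon)^2(\vartheta K+C_0)+C_\varepsilon\big]\omega(\tau).
\]
This is at most $K\omega(\tau)$ for a large $K$ that does not depend on $\pi$.
\end{proof}

\begin{lemma}\label{lem:approx}
Assume (H1) and (H2), and let the game be balanced. Then $V^\pi$ satisfies \eqref{sub} and \eqref{super} for $s<t$ in $\pi$, with a remainder $\rho^\pi_{s,t}$ such that
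\begin{equation}\label{rhopi}
\E\rho^\pi_{s,t}\le C\big((t-s)^\nu+|\pi|^{1-H}(t-s)^{2H-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $|V^\pi|\le M:=\sup|g|+T\sup|f|$. Let $\xi$ be the supremum in \eqref{sub}, so that $\xi\ge-M$. Fix a smooth $\chi_0:\R^d\to[0,1]$ with compact support, equal to $1$ near $0$. The quantity $V^\pi_t(x+\sigma(x)B_{s,t}+\theta)-\xi$ is at most $p\cdot\theta+\lambda|\theta|^2$, and also at most $2M$. Hence it is at most
\[
\varphi(\theta)=\chi_0(\theta)\big(p\cdot\theta+\lambda|\theta|^2\big)+2M(1-\chi_0(\theta)).
\]
Here $\varphi(0)=0$, $D\varphi(0)=p$ and $\|\varphi\|\le C\lambda$. Since $V^\pi_s=S_{s,t}V^\pi_t$, inequality \eqref{sub} follows from \eqref{mono}, \eqref{exp} and \eqref{avg2}, with $\rho^\pi_{s,t}=C(R_{s,t}+e_{s,t})$. The proof of \eqref{super} is symmetric.
\end{proof}

We can now identify the games that do not degenerate.

\begin{theorem}\label{thm:bal}
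Assume (H1) and (H2). The game is balanced if and only if, for every bounded Lipschitz $g$,
\begin{equation}\label{layer}
\lim_{s\uparrow T}\ \sup_{\pi\ni s}\ \E\sup_x|V^\pi_s(x)-g(x)|=0 .
\end{equation}
If the game is not balanced, \eqref{layer} fails for a smooth $g$, along uniform partitions, with $T-s$ of order $|\pi|^{1-H}$. This last statement needs only (H1).
\end{theorem}

\begin{proof}
Put $\tau=T-s$. If the game is balanced, Lemma \ref{lem:approx} with $t=T$ and $p=0$ gives
\[
\E\sup_x|V^\pi_s(x)-g(x)|\le C\big(\tau^{1/2}+\lambda^{-1}+\lambda\tau^{2H-1}\big),\qquad\lambda\ge1 .
\]
This implies \eqref{layer}.

Suppose that $\bar\cH(x,p)\ne0$. Choose a smooth $g$ with compact support and $Dg(x)=p$. Let $\pi$ be the uniform partition of $[0,T]$ with step $h$. Take $\tau=h\lceil\varepsilon h^{-H}\rceil$, so that $\tau\to0$ and $\tau h^{H-1}\to\varepsilon$ as $h\to0$.

By \eqref{mono}, replacing $g$ by $g(\cdot-\sigma(x)B_{s,T})$ changes the value at time $s$ by at most $C\tau^{1/2}$. So Lemma \ref{lem:exp}(ii) with $\varphi=g(x+\cdot)$ gives
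\[
|\E V^\pi_s(x)-g(x)-\E\cH_{s,T}(x,p)|\le C\varepsilon^2+o(1).
\]
By Lemma \ref{lem:pred}, applied at time $0$, each $\zeta_j$ with $j\ge1$ has the law of $\varsigma_jN$ with $\varsigma_j\ge ch^H$. By \eqref{lip2}, $\E\cH_{s,T}(x,p)=\bar\cH(x,p)\sum_{t_j\ge s}\varsigma_j+o(1)$. Therefore
\[
\liminf_{h\to0}|\E V^\pi_s(x)-g(x)|\ge c\varepsilon|\bar\cH(x,p)|-C\varepsilon^2,
\]
which is positive for small $\varepsilon$.
\end{proof}

\begin{remark}
With one controller, $\min_up\cdot\gamma(x,u)N\le p\cdot\gamma(x,u_0)N$ for every $u_0$, and the right side has mean zero. Balance forces equality. So a control problem is balanced exactly when $\gamma$ does not depend on the control.
\end{remark}

We turn to uniqueness. The penalization $|x-y|^2$ does not suffice when $G$ depends on $x$, since $B^H$ has infinite variation. Fix a smooth nondecreasing $\chi$ on $[0,\infty)$, with $\chi(r)=r^2$ for $r\le1$ and $\chi$ constant for $r\ge2$.

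\begin{lemma}\label{lem:pen}
Assume (H1) and (H3). There is $\delta>0$ with the following property. Let $\eta$ be a piecewise linear path on $[s,t]$ with $\|\eta\|_\beta(t-s)^\beta\le\delta$. Then the equation
\begin{equation}\label{doubled}
\partial_r\Phi+\big[G(x,D_x\Phi)-G(y,-D_y\Phi)\big]\cdot\dot\eta_r=0,\qquad\Phi_s(x,y)=\chi(|x-y|),
\end{equation}
has a solution on $[s,t]$ such that $\Phi_r$ is a measurable function of $\eta|_{[s,r]}$. The function $\tilde\Phi_r(y,z)=\Phi_r(y+z,y)$ is $C^1$, it is $C^2$ for $z\ne0$, and
\begin{equation}\label{symbol}
\tilde\Phi_r\ge c\langle z\rangle^2,\qquad|D_y^iD_z^j\tilde\Phi_r|\le C\langle z\rangle^{2-j},\quad i+j\le2 .
\end{equation}
\end{lemma}

\begin{proof}
If $G$ does not depend on $x$, take $\Phi_r=\Phi_s$. Otherwise, consider the Hamiltonian system
\[
\dot X=D_p(G\cdot\dot\eta)(X,P),\qquad\dot P=-D_x(G\cdot\dot\eta)(X,P),\qquad(X_s,P_s)=(x,p),\quad p\ne0 .
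\]
Write $X_r=x+\Xi(x,p)$, suppressing $r$. The function $\Xi$ is homogeneous of degree zero in $p$. Cut off the vector fields outside a neighborhood of $\{|p|=1\}$ and apply \eqref{flow}. For small $\delta$ the trajectories starting near $|p|=1$ do not see the cutoff, so
\[
|D_x^iD_p^j\Xi(x,p)|\le C\delta|p|^{-j},\qquad i+j\le3 .
\]

We first solve the equation in \eqref{doubled} off the diagonal, with the initial function $|x-y|$. The characteristic from $(y+z,y)$ consists of two solutions of the above system, both with initial momentum $z/|z|$. By Euler's identity for $G$, the solution is constant along it. In the coordinates $(y,z)$, the characteristic map is
\[
\Theta(y,z)=\big(y+\Xi(y,z),\ z+w(y,z)\big),\qquad w(y,z)=\int_0^1D_x\Xi(y+\theta z,z)z\,d\theta .
\]
Note that $w(y,z)=\Xi(y+z,z)-\Xi(y,z)$. The two formulas for $w$ give $|D_y^iD_z^jw|\le C\delta|z|^{1-j}$. This holds for all $z\ne0$ if $i+j\le1$, and for $0<|z|\le8$ if $i+j=2$.

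Fix $(y',z')$ with $z'\ne0$. For small $\delta$, any preimage lies in the convex set $\{|z-z'|\le|z'|/2\}$. On this set, in the coordinates $(y,z/|z'|)$, the map $\Theta$ is within $C\delta$ of the identity in $C^1$. If $|z'|\le4$, the same holds in $C^2$. By the contraction principle, there is exactly one preimage $(y,z)$. By the inverse function theorem, $\Theta$ is a diffeomorphism of $\{z\ne0\}$, and
\[
|D_{y'}^iD_{z'}^jz|\le C|z'|^{1-j},\qquad i+j\le2,\quad0<|z'|\le4 .
\]

The method of characteristics now shows that $(y'+z',y')\mapsto|z|$ is a classical solution off the diagonal. Since $G$ is homogeneous and $\chi'\ge0$, the function $\tilde\Phi_r(y',z')=\chi(|z|)$ also gives a solution. It is constant for $|z'|\ge4$, and it satisfies \eqref{symbol}. We extend it by zero to the diagonal, where every term of the equation vanishes.
\end{proof}

\begin{lemma}\label{lem:comp}
Assume (H1)--(H3). Let $0<\tau\le1$, and let $t_0<\dots<t_n=T$ satisfy $h_j\le2\tau$ and $n\le T/\tau+1$. Let $U$ and $W$ be adapted fields defined at these times, bounded by $M$, with $U_T\le g\le W_T$. Suppose that on each $[t_j,t_{j+1}]$, $U$ satisfies \eqref{sub} and $W$ satisfies \eqref{super}, with remainder $\rho_j$. Then for every $\varepsilon>0$,
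\[
\E\sup_x\big(U_{t_0}(x)-W_{t_0}(x)\big)^+\le C_{\varepsilon,M}\,\tau^{-\varepsilon}\mathcal E^{1/2},\qquad\mathcal E:=\tau^{2H-1}+\sum_j\E\rho_j .
\]
\end{lemma}

\begin{proof}
We may assume that $\tau$ is small and $\mathcal E\le1$.

\emph{Step 1: the penalization.} Let $\zeta_j$ and $\eta$ be associated with this partition. By Lemma \ref{lem:pred}, there is $R=C\sqrt{\log(1/\tau)}$ with $\mathbb P(\|\eta\|_\beta>R)\le\tau^2$. Put $\tilde\zeta_j=\zeta_j$ if the H\"older seminorm of $\eta$ on $[t_0,t_{j+1}]$ is at most $R$, and $\tilde\zeta_j=0$ otherwise. Then $\tilde\zeta_j$ is $\F_{t_j}$-measurable. The piecewise linear path $\tilde\eta$ with these increments satisfies $\|\tilde\eta\|_\beta\le R$. Moreover,
\begin{equation}\label{trunc}
\sum_j\E\big[|\zeta_j|^2+|\zeta_j-\tilde\zeta_j|\big]\le Cn(\tau^{2H}+\tau^{H+1})\le C\tau^{2H-1}.
\end{equation}

Group the steps into $J\le CR^{1/\beta}$ consecutive deterministic blocks of length at most $(\delta/R)^{1/\beta}$. On each block, let $\Phi$ be given by Lemma \ref{lem:pen} for $\tilde\eta$. For the step $[t_j,t_{j+1}]$, write $\Phi^-=\Phi_{t_j}$ and $\Phi^+=\Phi_{t_{j+1}}$, both taken in the block of this step. Both are $\F_{t_j}$-measurable. Fix $x,y$, and put
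\[
z=x-y,\qquad p=D_x\Phi^+(x,y),\qquad q=-D_y\Phi^+(x,y).
\]
By \eqref{symbol}, $|p|+|q|\le C\langle z\rangle$ and $|p-q|\le C\langle z\rangle^2$.

By \eqref{doubled} and \eqref{symbol}, $\partial_r\Phi$ is Lipschitz in $(x,y)$ with constant $C|\tilde\zeta_j|/h_j$. So the spatial gradient of $\Phi$ varies by at most $C|\tilde\zeta_j|$ during the step. Integrating \eqref{doubled}, we obtain
\begin{equation}\label{timestep}
\Phi^+(x,y)+[G(x,p)-G(y,q)]\cdot\zeta_j\le\Phi^-(x,y)+C\big(|\zeta_j|^2+|\zeta_j-\tilde\zeta_j|\big).
\end{equation}

\emph{Step 2: one step backward.} Let $\xi=B_{t_j,t_{j+1}}$, $x_1=x+\sigma(x)\xi$ and $y_1=y+\sigma(y)\xi$. This shift moves $y$ by at most $C|\xi|$ and $z$ by at most $C\langle z\rangle|\xi|$. By \eqref{symbol},
\begin{align*}
|D\Phi^+(x_1,y_1)-D\Phi^+(x,y)|&\le C\langle z\rangle|\xi|(1+|\xi|)^2,\\
\Phi^+(x_1,y_1)&\le\Phi^+(x,y)+l\cdot\xi+C\langle z\rangle^2|\xi|^2(1+|\xi|)^2,
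\end{align*}
where $l=\sigma(x)^\top p-\sigma(y)^\top q$ is $\F_{t_j}$-measurable. Since $D\Phi^+$ is Lipschitz, there is a constant $K\ge1\vee|p|\vee|q|$ such that, for all $\theta,\theta'$,
\begin{multline}\label{taylor}
\Phi^+(x_1+\theta,y_1+\theta')\le\Phi^+(x,y)+l\cdot\xi+C\langle z\rangle^2|\xi|^2(1+|\xi|)^4\\
+p\cdot\theta-q\cdot\theta'+K(|\theta|^2+|\theta'|^2).
\end{multline}

Suppose that, for a constant $\lambda\ge1$ and a random variable $m_{j+1}\ge0$,
\[
U_{t_{j+1}}(x')-W_{t_{j+1}}(y')\le\lambda\Phi^+(x',y')+m_{j+1}\qquad\text{for all }x',y'.
\]
Apply \eqref{sub} to $U$ with the parameters $(x,\lambda p,\lambda K)$, and \eqref{super} to $W$ with $(y,\lambda q,\lambda K)$. Subtract the two inequalities. By \eqref{taylor}, the terms in $\theta$ and $\theta'$ cancel, and
\begin{align*}
U_{t_j}(x)-W_{t_j}(y)\le{}&\lambda\Phi^+(x,y)+\lambda[G(x,p)-G(y,q)]\cdot\zeta_j+C\lambda h_j\langle z\rangle^2\\
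&+h_j[F(x,\lambda p)-F(y,\lambda q)]+\E_{t_j}m_{j+1}+2K\lambda\rho_j .
\end{align*}
The difference of the values of $F$ is at most $C\lambda\langle z\rangle^2+C\langle z\rangle\le C\lambda\langle z\rangle^2+C/\lambda$. Using \eqref{timestep} and $\langle z\rangle^2\le C\Phi^-$, we get, for all $x,y$,
\[
U_{t_j}(x)-W_{t_j}(y)\le\lambda(1+Ch_j)\Phi^-(x,y)+m_j,
\]
where
\[
m_j=\E_{t_j}m_{j+1}+C\lambda\big(|\zeta_j|^2+|\zeta_j-\tilde\zeta_j|+\rho_j\big)+Ch_j/\lambda .
\]

\emph{Step 3: iteration.} Start at time $T$ with the weight $\lambda_*=\mathcal E^{-1/2}$. Since $g(x)-g(y)\le C\langle z\rangle$, we may take $m_n=C/\lambda_*$. When we pass from one block to the previous one, \eqref{symbol} lets us change the penalization at the price of multiplying the weight by a constant. So all weights lie between $\lambda_*$ and $\Gamma\lambda_*$, where
\[
\Gamma=e^{CT}C^J\le\exp\big(C(\log(1/\tau))^{1/(2\beta)}\big)\le C_\varepsilon\tau^{-\varepsilon}.
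\]
The last inequality uses $2\beta>1$. By \eqref{trunc}, $\E m_0\le C/\lambda_*+C\Gamma\lambda_*\mathcal E$. The penalization vanishes at $x=y$, so the claim follows.
\end{proof}

\begin{theorem}\label{thm:comp}
Assume (H1)--(H3). Let $U$ be a subsolution and $W$ a supersolution of \eqref{isaacs}, with $U_T\le g\le W_T$. Then $U_t\le W_t$ almost surely, for each $t$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:comp} to the uniform partition of $[t,T]$ with step $\tau$. By Definition \ref{def}, $\mathcal E$ is bounded by a multiple of a positive power of $\tau$. Choose $\varepsilon$ small and let $\tau\to0$.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), and let the game be balanced. Then \eqref{isaacs} has a unique solution $V$ in the sense of Definition \ref{def}. With $\kappa=(\nu-1)/7$,
\begin{equation}\label{rate}
\E\sup_x|V^\pi_t(x)-V_t(x)|\le C|\pi|^\kappa\qquad\text{for every partition $\pi$ and every }t\in\pi .
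\end{equation}
If the minimum and the maximum in $\cH$ can be interchanged, the lower values, for which the maximizer moves first, satisfy \eqref{rate} with the same $V$.
\end{theorem}

\begin{proof}
Let $t\in\pi\subset\pi'$, with both partitions restricted to $[t,T]$. We may assume $h:=|\pi|\le1$, and we put $\tau=h^{1/3}$. Starting from $t$, select successively the first point of $\pi$ at distance at least $\tau$ from the previous one, and end with $T$. The resulting partition is admissible in Lemma \ref{lem:comp}. By Lemma \ref{lem:approx}, both $V^\pi$ and $V^{\pi'}$ satisfy \eqref{sub} and \eqref{super} on it. Since $\nu-1\le\min\{H-\frac12,1-H\}$,
\[
\mathcal E\le C\big(\tau^{\nu-1}+h^{1-H}\tau^{2H-2}\big)\le Ch^{(\nu-1)/3}.
\]
Applying Lemma \ref{lem:comp} in both directions, we get $\E\sup_x|V^\pi_t-V^{\pi'}_t|\le Ch^\kappa$. Any two partitions have a common refinement. Hence $V^\pi_t$ converges as $|\pi|\to0$ to a bounded $\F_t$-measurable field $V_t$, continuous in $x$, and \eqref{rate} holds.

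Fix $s<t$, and take partitions $\pi_k\ni s,t$ with $\sum_k|\pi_k|^\kappa<\infty$. Almost surely,
\[
\sup_x|V^{\pi_k}_s-V_s|+\E_s\sup_x|V^{\pi_k}_t-V_t|\to0 .
\]
So $V$ satisfies \eqref{sub} and \eqref{super} with $\rho_{s,t}=\liminf_k\rho^{\pi_k}_{s,t}$. By \eqref{rhopi} and Fatou's lemma, $\E\rho_{s,t}\le C(t-s)^\nu$. Thus $V$ is a solution. It is unique by Theorem \ref{thm:comp}.

The operators $S_{s,t}$ entered only through boundedness, \eqref{mono} and the one-step case of \eqref{exp}. If the minimum and the maximum commute, the lower operators have these properties with the same $\cH$. This proves the last claim.
\end{proof}

\begin{remark}
The limit does not change if both players are told the noise one step in advance. In that game the conditional expectation stands outside the minimum and the maximum, and \eqref{mono} still holds. In $\cH_{s,t}$, the vector $\zeta_j$ is replaced by $B^H_{t_j,t_{j+1}}$. It has the same conditional mean $\mu_j$, and its components have conditional standard deviation between $\varsigma_j$ and $h_j^H$. So Lemmas \ref{lem:avg}--\ref{lem:approx} hold with the same proofs.
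\end{remark}

\begin{remark}
We do not treat control of $\sigma$, and we do not claim that the exponent $\kappa$ is optimal. If $G$ depends on $x$ and is only Lipschitz, Theorem \ref{thm:bal} and Lemma \ref{lem:approx} remain valid, but we do not know whether the values converge.
\end{remark}

\section{Symmetric case and explicit solutions}

Suppose that the two players have the same action set $\mathbf D$ and the same influence on the fractional coefficient:
\[
\gamma(x,u,v)=A(x,u)+A(x,v).
\]
With $k(\zeta)=\max_up\cdot A(x,u)\zeta$, we have $\cH(x,p,\zeta,0)=k(\zeta)-k(-\zeta)$. This is odd in $\zeta$, so every such game is balanced. The effective Hamiltonian is $G(x,p)=2\E[Nk(N)]$, which is twice the Steiner point of the convex hull of $\{A(x,u)^\top p:u\in\mathbf D\}$.

For $m=1$, $\mathbf D\subset\R^d$ and $A(x,u)=\Sigma(x)u$, this reads
\[
G(x,p)=\max_{u\in\mathbf D}p\cdot\Sigma(x)u+\min_{u\in\mathbf D}p\cdot\Sigma(x)u .
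\]
If $\Sigma$ is constant, (H3) holds for every compact $\mathbf D$. It also holds if $\Sigma$, $\Sigma^{-1}$ and all derivatives of $\Sigma$ are bounded and the support function of $\mathbf D$ is smooth away from $0$.

Among all balanced games, the properties of $G$ listed after \eqref{lip2} are the only restrictions. The construction below is a variant of the max-min formulas of Evans and Souganidis \cite{ES}.

\begin{theorem}\label{thm:rep}
Let $G:\R^d\times\R^d\to\R^m$ be odd and positively homogeneous of degree one in $p$, with $|G(x,p)-G(x',p')|\le L\Delta$. Then $G$ is the effective Hamiltonian of a balanced game whose coefficient $\gamma$ satisfies (H1). If $G$ also satisfies (H3), then \eqref{isaacs} has a unique solution for $F=\min\max(p\cdot b+f)$ and any $b,f,\sigma,g$ as in (H1).
\end{theorem}

\begin{proof}
Let $u$ range over the unit sphere of $\R^d$, and $v$ over the $d\times m$ matrices of operator norm at most one. Put
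\[
\gamma(x,u,v)=u\,G(x,u)^\top+L(I-uu^\top)v .
\]
Write $p=(p\cdot u)u+p^\perp$. Since $G$ is odd and homogeneous,
\[
\max_vp\cdot\gamma(x,u,v)\zeta=G\big(x,(p\cdot u)u\big)\cdot\zeta+L|p^\perp||\zeta|\ge G(x,p)\cdot\zeta,
\]
with equality when $p^\perp=0$. Hence $\cH(x,p,\zeta,0)=G(x,p)\cdot\zeta$, which proves the first claim. For the second, steer $(b,f)$ by separate actions, and use Remark \ref{rem:H2} and Theorem \ref{thm:main}.
\end{proof}

\begin{theorem}\label{thm:plane}
Assume (H1). Let $b=0$ and $f=0$, let $\sigma$ and $\gamma$ be independent of $x$, and let the game be balanced. Let $g(x)=\phi(e\cdot x)$, with $e\ne0$ and $\phi$ bounded and Lipschitz. Then the limit of the values is
\[
V_t(x)=\E_t\,\phi\big(e\cdot x+e\cdot\sigma B_{t,T}+G(e)\cdot B^H_{t,T}\big).
\]
\end{theorem}

\begin{proof}
Here (H2) holds with $F=0$, and (H3) holds. By Theorem \ref{thm:main}, it suffices to check that this field is a solution. We may assume $|e|=1$. Given $p=(p\cdot e)e+p^\perp$, set
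\[
\Gamma=e\,G(e)^\top+\frac{p^\perp}{|p^\perp|^2}\big[G(p)-G((p\cdot e)e)\big]^\top,
\]
omitting the second term if $p^\perp=0$. Then $\Gamma^\top e=G(e)$, $\Gamma^\top p=G(p)$ and $|\Gamma|\le C$. For $\theta=\Gamma B^H_{s,t}$ we have
\[
\E_sV_t(x+\sigma B_{s,t}+\theta)=V_s(x),\qquad p\cdot\theta=G(p)\cdot B^H_{s,t}.
\]
Inserting this $\theta$ gives \eqref{sub} and \eqref{super} with $\rho_{s,t}=C\E_s|B^H_{s,t}|^2$, whose mean is $C(t-s)^{2H}$.
\end{proof}

\begin{example}
Let $d=3$, $m=1$, $b=\sigma=0$ and $f=0$. Each player picks one of the basis vectors $e_1,e_2,e_3$, and $\gamma=u+v$. Then $G(p)=\max_ip_i+\min_ip_i$, and the limit value solves
\[
-dV=\big(\max_i\partial_iV+\min_i\partial_iV\big)\circ dB^H-Q\,dB,\qquad V_T=g .
\]
We have $G(e_1)=G(e_1+e_2)=1$ and $G(e_1-e_2)=0$. Suppose that a random vector $Y$ satisfied $V_0(0)=\E g(Y)$ for all bounded Lipschitz $g$. By Theorem \ref{thm:plane}, we would have $Y_1=Y_2$, while both $Y_1$ and $Y_1+Y_2$ would have the law of $B^H_T$. This is impossible. So the two controls do not simply cancel: no uncontrolled system has the values of this game.
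\end{example}

\begin{thebibliography}{99}
\bibitem{AC} A.L. Allan, S.N. Cohen, Pathwise stochastic control with applications to robust filtering. Ann. Appl. Probab. 30 (2020).
\bibitem{BP} E. Bayraktar, H.V. Poor, Stochastic differential games in a non-Markovian setting. SIAM J. Control Optim. 43 (2005).
\bibitem{Davie} A.M. Davie, Differential equations driven by rough paths: an approach via discrete approximation. Appl. Math. Res. Express (2008).
\bibitem{DFG} J. Diehl, P.K. Friz, P. Gassiat, Stochastic control with rough paths. Appl. Math. Optim. 75 (2017).
\bibitem{DZ} J. Diehl, J. Zhang, Backward stochastic differential equations with Young drift. arXiv:1610.03719.
\bibitem{ES} L.C. Evans, P.E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations. Indiana Univ. Math. J. 33 (1984).
\bibitem{FGLS} P.K. Friz, P. Gassiat, P.-L. Lions, P.E. Souganidis, Eikonal equations and pathwise solutions to fully non-linear SPDEs. Stoch. Partial Differ. Equ. Anal. Comput. 5 (2017).
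\bibitem{FHL} P.K. Friz, A. Hocquet, K. L\^e, Rough stochastic differential equations. arXiv:2106.10340.
\bibitem{FHTZ} P.K. Friz, U. Horst, S. Theodorakopoulos, H. Zhang, On the Pontryagin maximum principle for rough stochastic differential equations. arXiv:2610.36653.
\bibitem{FLZ} P.K. Friz, K. L\^e, H. Zhang, Controlled rough SDEs, pathwise stochastic control and dynamic programming principles. arXiv:2412.05698.
\bibitem{FSZZ} P.K. Friz, J. Song, H. Zhang, K. Zhang, Rough backward stochastic differential equations. arXiv:2609.06606.
\bibitem{FV} P.K. Friz, N.B. Victoir, Multidimensional Stochastic Processes as Rough Paths. Cambridge University Press (2010).
\bibitem{Gassiat} P. Gassiat, A stochastic Hamilton--Jacobi equation with infinite speed of propagation. C. R. Math. Acad. Sci. Paris 355 (2017).
\bibitem{HHL} Y. Han, Y. Hu, Y. Li, Dynamic programming principle for controlled systems driven by fractional Brownian motions and related backward stochastic Riccati equations. arXiv:2611.00535.
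\bibitem{HHS} Y. Han, Y. Hu, J. Song, Maximum principle for general controlled systems driven by fractional Brownian motions. Appl. Math. Optim. 67 (2013).
\bibitem{HL} Y. Han, Y. Li, A modified maximum principle for control systems driven by mixed fractional Brownian motion. arXiv:2312.11893.
\bibitem{HZ} Y. Hu, X.Y. Zhou, Stochastic control for linear systems driven by fractional noises. SIAM J. Control Optim. 43 (2005).
\bibitem{ICC} A. Iannucci, D. Crisan, T. Cass, Pathwise optimal control and rough fractional Hamilton--Jacobi--Bellman equations for rough-fractional dynamics. arXiv:2411.05488.
\bibitem{KS} N.N. Krasovskii, A.I. Subbotin, Game-Theoretical Control Problems. Springer (1988).
\bibitem{LSS} P.-L. Lions, B. Seeger, P.E. Souganidis, Interpolation results for pathwise Hamilton--Jacobi equations. Indiana Univ. Math. J. 71 (2022).
\bibitem{LS} P.-L. Lions, P.E. Souganidis, Fully nonlinear stochastic partial differential equations. C. R. Acad. Sci. Paris S\'er. I Math. 326 (1998).
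\bibitem{Nualart} D. Nualart, The Malliavin Calculus and Related Topics, 2nd edn., Chapter 5. Springer (2006).
\bibitem{Peng} S. Peng, Stochastic Hamilton--Jacobi--Bellman equations. SIAM J. Control Optim. 30 (1992).
\bibitem{Rogers} L.C.G. Rogers, Arbitrage with fractional Brownian motion. Math. Finance 7 (1997).
\bibitem{SZZ} J. Song, H. Zhang, K. Zhang, Backward stochastic differential equations with nonlinear Young drivers II. arXiv:2509.05183.
\bibitem{Soug} P.E. Souganidis, Pathwise solutions for fully nonlinear first- and second-order partial differential equations with multiplicative rough time dependence. In: Singular Random Dynamics, Lecture Notes in Math. 2253, Springer (2019).
\end{thebibliography}

\end{document}
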